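\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rate}{rate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Fractal dimension, incidences and the width of\\ shallow networks on planar data sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the sharp worst-case exponent for approximation by ReLU networks with one hidden layer on planar data of any given fractal dimension. Consider a family of finite sets whose discrete Hausdorff dimension, defined by discrete energy, is $k$, and which lies in a compact subset of the unit square of upper Minkowski dimension $k$. On all large sets of the family, $N$ neurons approximate every function of Barron norm one with mean absolute error $O(N^{-\beta(k)+\eps})$. The exponent $\beta(k)$ is explicit, changes its form at $k=\frac12$, $1$, $\sqrt{10}-2$ and $\frac32$, and is best possible for every $k\in(0,2]$. Without the energy hypothesis the best exponent is $\frac34+\frac1k$. The main tool is a point--line incidence theorem with no spacing assumption on the lines, which we deduce from the Furstenberg set estimate of Ren and Wang.
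\end{abstract}

\section{Introduction}

A neural network is asked to be accurate only where the data are. Data seldom fill the space in which they are recorded, so it is reasonable to expect that their dimension, and not that of the space, decides how large the network has to be.

For data that do fill the space, networks with one hidden layer are well understood. The natural targets are the functions of bounded Barron norm, which are the outputs of arbitrarily wide networks of bounded total weight. Barron \cite{Barron}, using Maurey's sampling argument \cite{Pisier}, showed that $N$ neurons achieve error $O(N^{-1/2})$. For the ReLU activation on a domain in $\R^d$, Bach \cite{Bach1} deduced from work of Matou\v{s}ek \cite{Mat} the better rate
\begin{equation}\label{ambient}
N^{-\frac12-\frac{3}{2d}},
\end{equation}
and Siegel and Xu \cite{SX} proved matching lower bounds.

Betti et al.\ \cite{Betti} proposed to measure the dimension of a data set by its discrete energy. They showed that small energy limits the number of points near a hyperplane, and they asked how complexity measured in this way should influence the architecture of a network. We answer this question for the width of a ReLU network with one hidden layer, for Barron targets and data in the plane.

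Consider the running example of \cite{Betti}, the product of two Cantor sets of dimension $\frac12$. Formula \eqref{ambient} sees only the plane and gives the exponent $\frac54$. The obvious guess is to replace $d$ by the dimension $k=1$ of the data, which would give $2$. We shall see that the exponent guaranteed by dimension one is exactly $\frac74$. The obvious guess fails in the worst case for every $k<\frac32$, and this range is the substance of the paper. A neuron bends along a line, and the target may place its bends on lines that pass through unusually many data points. The answer is therefore governed by incidence geometry. Three different configurations are extremal in different parts of the range, and one of them is a fractal version of the extremal example for the Szemer\'edi--Trotter theorem.

The effect of fractal dimension on approximation has been studied in other settings. Nakada and Imaizumi \cite{NI} and Nagler and Langer \cite{NL} show that networks with several hidden layers adapt to Minkowski dimension for H\"older targets. Takhanov \cite{Tak} studies kernel methods on irregular domains, and Brandolini, Colzani and Travaglini \cite{BCT} prove lower bounds for half-space discrepancy with respect to singular measures. On the geometric side, we rely on the solution of the planar Furstenberg set problem by Ren and Wang \cite{RW}, which builds on work of Orponen and Shmerkin \cite{OS}. Incidence bounds of Szemer\'edi--Trotter type for tubes are proved under spacing hypotheses in \cite{GSW,DW,WW}. In our problem the lines are chosen by the target, so nothing can be assumed about their spacing or about the directions through a point.

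\subsection{Structure of the paper}
The definitions, statements and examples are in Section \ref{basics}. Section \ref{approx} derives the approximation theorems from the incidence theorem, which is proved in Section \ref{incproof}.

\medskip
{\bf Theoretical results:} Theorem \ref{main} gives the sharp worst-case exponent for planar data whose discrete Hausdorff and Minkowski dimensions both equal $k$. Theorem \ref{noenergy} gives it when only the Minkowski dimension is controlled. Both rest on Theorem \ref{incidence}, which finds a large, essentially complete bipartite piece in any dense set of incidences between the data and an arbitrary family of lines.

\medskip
{\bf Examples:} All the extremal data sets are defined by rules on binary digits. They are listed in Subsection \ref{examples}.

\medskip
{\bf Future directions:} We determine exponents only, and only in the plane. We do not find the exponent when the energy dimension lies strictly between $0$ and the Minkowski dimension, or the exact exponent of an individual set such as the Cantor product above.

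\section{Discrete fractional dimension and the width of a network}\label{basics}

\subsection{Definitions and core results}

Let $\mathcal P=\{P_n\}$ be a family of sets $P_n\subset[0,1]^2$ with $|P_n|=n$, where $n$ runs through an infinite set of integers. Following \cite{Betti}, put
\[
I_s(P_n)=n^{-2}\sum_{p\ne p'\in P_n}|p-p'|^{-s},\qquad
\dim_{\mathcal H}(\mathcal P)=\sup\Big\{s\in[0,2]:\sup_nI_s(P_n)<\infty\Big\}.
\]
For a compact set $E\subset[0,1]^2$, let $N_E(t)$ be the least number of discs of radius $t$ that cover $E$, and let $\overline{\dim}_{\mathcal M}(E)$ be the upper Minkowski dimension. If $\mathcal P$ lies in $E$, then $\dim_{\mathcal H}(\mathcal P)\le\overline{\dim}_{\mathcal M}(E)$ by \cite[Theorem 3]{Betti}.

Let $\sigma(z)=\max(z,0)$, and let $\Sigma_N$ be the set of networks $\sum_{i=1}^Na_i\sigma(\omega_i\cdot p+b_i)$ with unrestricted parameters. The \emph{Barron norm} $\|f\|_{\mathcal B}$ is the infimum of the total variation of $\nu$ over all representations
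\[
f(p)=f_0(p)+\int_{S^1\times[-2,2]}\sigma(\omega\cdot p+b)\,d\nu(\omega,b),\qquad p\in[0,1]^2,
\]
with $f_0$ affine and $\nu$ a signed measure. A network has norm at most $\sum|a_i||\omega_i|$. Affine functions have norm zero and belong to $\Sigma_2$.

\begin{definition}
For $N\ge2$, let
\[
\Err_N(P_n)=\sup_{\|f\|_{\mathcal B}\le1}\ \inf_{g\in\Sigma_N}\ \frac1n\sum_{p\in P_n}|f(p)-g(p)|.
\]
We write $\rate(\mathcal P)$ for the supremum of all $\beta$ such that $\limsup_{n\to\infty}\Err_N(P_n)=O(N^{-\beta})$.
\end{definition}

Our main result involves the continuous function
\begin{equation}\label{beta}
\beta(k)=\begin{cases}
\frac56+\frac1k, & 0<k\le\frac12,\\[3pt]
\frac12+\frac1k+\frac1{2(k+1)}, & \frac12\le k\le1,\\[3pt]
1+\frac3{2(k+1)}, & 1\le k\le\sqrt{10}-2,\\[3pt]
\frac56+\frac1k, & \sqrt{10}-2\le k\le\frac32,\\[3pt]
\frac12+\frac3{2k}, & \frac32\le k\le2.
\end{cases}
\end{equation}
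Equivalently, $\tau(k)=2\beta(k)-1$ is given by
\begin{equation}\label{tau}
\tau(k)=\frac2k+\min\Big\{\frac23,\frac1{k+1}\Big\}\quad(k\le1),\qquad
\tau(k)=\min\Big\{\frac{k+4}{k+1},\ \frac2k+\frac23,\ \frac3k\Big\}\quad(k\ge1).
\end{equation}

\begin{theorem}\label{main}
Let $0<k\le2$ and $\eps>0$. There is $\eta\in(0,k)$ with the following property. If $N_E(t)\le C_Et^{-k-\eta}$ for $0<t\le1$, $P_n\subset E$ and $n\ge N^2$, then
\begin{equation}\label{mainbound}
\Err_N(P_n)\le C\big(1+I_{k-\eta}(P_n)\big)^{1/2}N^{-\beta(k)+\eps},
\end{equation}
where $C$ depends only on $k$, $\eps$ and $C_E$. Consequently, if $\mathcal P$ lies in $E$ and $\dim_{\mathcal H}(\mathcal P)=\overline{\dim}_{\mathcal M}(E)=k$, then $\rate(\mathcal P)\ge\beta(k)$. For every $k\in(0,2]$ there is such a family with $\rate(\mathcal P)=\beta(k)$.
\end{theorem}

To see what the energy contributes, we also solve the problem without it.

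\begin{theorem}\label{noenergy}
Let $0<k\le2$. If $\mathcal P$ lies in a compact set $E\subset[0,1]^2$ with $\overline{\dim}_{\mathcal M}(E)\le k$, then $\rate(\mathcal P)\ge\frac34+\frac1k$. Equality holds for some such family.
\end{theorem}

\begin{remark}
One checks from \eqref{beta} that $\beta(k)>\frac34+\frac1k$ except at $k=1$ and $k=2$, where equality holds. Thus bounded energy improves the worst-case exponent exactly when the dimension is not an integer.
\end{remark}

We now state the incidence theorem. A \emph{line} is a pair $\ell=(\theta,c)\in[-1,1]\times[-2,2]$. It is \emph{$r$-incident} to $p=(x,y)$ if $|y-\theta x-c|\le r$. Let $I,J,K$ be dyadic intervals of length at most $1$ with $|K|=|I||J|$, and let $\bar x,\bar\theta,\bar z$ be their left endpoints. The corresponding \emph{plank}, of \emph{thickness} $|K|$, is
\[
Z=\{(p,\ell):\ x\in I,\ \theta\in J,\ c+\theta\bar x\in K\}.
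\]
It comes with the coordinates
\begin{equation}\label{coords}
x^*=\frac{x-\bar x}{|I|},\quad y^*=\frac{y-\bar\theta(x-\bar x)-\bar z}{|K|},\quad
\theta^*=\frac{\theta-\bar\theta}{|J|},\quad c^*=\frac{c+\theta\bar x-\bar z}{|K|},
\end{equation}
in which
\begin{equation}\label{rescale}
y-\theta x-c=|K|\,(y^*-\theta^*x^*-c^*).
\end{equation}
In particular, if two $r$-incident pairs lie in one plank of thickness $r$, then the point of each is $O(r)$-incident to the line of the other.

\begin{theorem}\label{incidence}
Let $0<k\le2$, $\tau=\tau(k)$ and $\eps>0$. There are $\eta,r_0>0$ such that the following holds for dyadic $r\le r_0$. Let $\mu$ be a finitely supported measure on $[0,1]^2$ of mass at most $1$. Suppose that for every dyadic $t\in[r,1]$,
\begin{align}
&\supp\mu\text{ meets at most }r^{-\eta}t^{-k}\text{ dyadic squares of side }t,\label{cover}\\
&\mu(Q)\le r^{-\eta}t^k\text{ for every dyadic square }Q\text{ of side }t.\label{frostman}
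\end{align}
Let $\nu$ be any probability measure on lines, let $X$ be a Borel set of $r$-incident pairs, and put $m=(\mu\times\nu)(X)$. Then some plank $Z$ of thickness $r$ satisfies
\[
(\mu\times\nu)(X\cap Z)\ge r^{\eps}\,(r^2m)^{1/\tau}\,m.
\]
If \eqref{frostman} is omitted, the same statement holds with $\tau=\frac2k+\frac12$.
\end{theorem}

In both versions $\tau\le3/k$. Throughout, $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$, $N$ and the scales involved.

\subsection{Examples}\label{examples}

Each example is the law of a random point $(x,y)\in[0,1]^2$. Some binary digits of $x$ and $y$ are \emph{free}, meaning that they are independent fair bits. The others are zero unless stated otherwise. Let $F(i)$ be the total number of free digits in the first $i$ positions. In each example there are $2^{F(i)}$ dyadic squares of side $2^{-i}$ with positive measure, and their measures are equal.

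The examples depend on an integer $q\to\infty$, which determines a scale $r=2^{-T}$ and a width $\rho\ge r$. After position $T$, the free digits are chosen so that $F(i)-F(T)=k(i-T)+O(1)$.

\begin{enumerate}
\item \emph{Cantor products.} Let $T=q$ and $\rho=r$. Choose the free digits so that $F(i)=ki+O(1)$.

\item \emph{Arithmetic grids, $k\le\frac32$.} Let $T=q^2$, $\rho=r$ and $a=\lfloor kq/3\rfloor$. Split the first $T$ positions into $q$ blocks of length $q$. In each block, the first $a$ digits of $x$ and the first $2a$ digits of $y$ are free. This is a many-scale version of Elekes' extremal example \cite{Elekes} for the Szemer\'edi--Trotter theorem.

\item \emph{Staircases, $k\le1$.} Let $T=q+\lceil q/k\rceil$ and $\rho=2^{-q}$. The digits of $x$ in the positions $\lceil i/k\rceil$, $i\ge1$, are free. For $1\le i\le q$, the digit of $y$ in position $T-q+i$ is a copy of the $i$-th free digit of $x$ after position $q$. The original is in a position at most $q+\lceil i/k\rceil\le T-q+i$, so copying creates no new dyadic squares.

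\item \emph{Train tracks, $k\ge1$.} Let $T=2q$ and $\rho=2^{-q}$. In the first $q$ positions, all digits of $x$ are free, and so is an evenly spread proportion $k-1$ of the digits of $y$. In the next $q$ positions, $x$ and $y$ exchange roles. For $k=1$ this configuration appears in the work of Katz and Tao \cite{KT}.

\item \emph{Small squares.} Let $T=\lceil 2q/k\rceil$ and $\rho=r$. The digits of both $x$ and $y$ in the positions $T-q+1,\dots,T$ are free.
\end{enumerate}

In Examples 1--4 we have $F(i)=ki+o(T)$ uniformly in $i$. Example 5 satisfies only $F(i)\le ki+O(1)$, and it is used for Theorem \ref{noenergy}.

\section{Proof of the approximation results from Section \ref{basics}}\label{approx}

\subsection{The error bounds in Theorems \ref{main} and \ref{noenergy}}

We first convert approximation of the neurons by a subspace into approximation by few neurons. The lemma is a form of Bach's bound by effective dimension \cite{Bach2}, and we prove it by iterating Maurey's argument.

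\begin{lemma}\label{sparse}
Let $\nu$ be a probability measure, and let $\ell\mapsto K_\ell$ be a measurable map into a finite-dimensional real Hilbert space, with $\|K_\ell\|\le4$. Let $D$ be a positive integer and $0<\lambda\le\frac12$. Suppose that a subspace $V$ satisfies
\[
\dim V\le D,\qquad \int\dist(K_\ell,V)^2\,d\nu(\ell)\le D\lambda.
\]
If $\|g\|_{L^2(\nu)}\le1$, then $\int g(\ell)K_\ell\,d\nu$ is within $3\sqrt\lambda$ of a linear combination of $O(D\log(1/\lambda))$ of the vectors $K_\ell$.
\end{lemma}

\begin{proof}
Put $Ug=\int g(\ell)K_\ell\,d\nu$, $G=UU^*$ and $\|v\|_*^2=\langle v,(G+\lambda)^{-1}v\rangle$. Then $\|Ug\|_*\le\|g\|_{L^2(\nu)}$ and $\|v\|\le5\|v\|_*$. The operator $G(G+\lambda)^{-1}$ is bounded above by both the identity and $G/\lambda$. Computing its trace in a basis adapted to $V$ gives
\[
\int\|K_\ell\|_*^2\,d\nu=\operatorname{tr}\,G(G+\lambda)^{-1}\le2D.
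\]
Given $v$, let $z=(G+\lambda)^{-1}v$ and $h=U^*z$. Then $v=Uh+\lambda z$ and $\|h\|_{L^2(\nu)}^2+\lambda\|z\|^2=\|v\|_*^2$. Let $\varrho$ be the probability density with respect to $\nu$ that is proportional to $\|K_\ell\|_*^2$. Draw $8D$ independent samples from $\varrho\,d\nu$ and average the vectors $h(\ell)K_\ell/\varrho(\ell)$. The average has mean $Uh$, and its variance in the norm $\|\cdot\|_*$ is at most $\frac14\|h\|^2_{L^2(\nu)}$. Hence
\[
v=(\text{a combination of $8D$ vectors }K_\ell)+\lambda z+v',\qquad \|\lambda z\|\le\sqrt\lambda\,\|v\|_*,\quad \|v'\|_*\le\tfrac12\|v\|_*.
\]
Start with $v=Ug$ and repeat with $v'$ in place of $v$. The terms $\lambda z$ have total norm at most $2\sqrt\lambda$. After $O(\log(1/\lambda))$ steps the remainder has norm at most $\sqrt\lambda$.
\end{proof}

\begin{proof}[Proof of \eqref{mainbound}]
Fix a small $\eps>0$. Let $\eta<k$ be at most half of the number supplied by Theorem \ref{incidence}, and put $s=k-\eta$. We may assume that $N$ is large.

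\emph{Step 1: from energy to a measure.} For $p\in P_n$ define
\[
W(p)=1+\frac1n\sum_{p'\ne p}|p-p'|^{-s},\qquad \mu(\{p\})=\frac1{nW(p)}.
\]
The mass of $\mu$ is at most $1$. By Cauchy--Schwarz, every function $h$ satisfies
\begin{equation}\label{cs}
\frac1n\sum_{p\in P_n}|h(p)|\le(1+I_s(P_n))^{1/2}\|h\|_{L^2(\mu)}.
\end{equation}
If a square $Q$ of side $t$ contains $M\ge2$ points of $P_n$, then $nW\ge(M-1)(2t)^{-s}$ at each of them, so $\mu(Q)\le8t^s$. If it contains one point and $t\ge N^{-\tau/2}$, then $\mu(Q)\le N^{-2}\le t^s$, since $\tau\le3/k$. Thus \eqref{cover} and \eqref{frostman} hold, with the exponent required by Theorem \ref{incidence}, for all dyadic $r$ with $N^{-\tau/2}\le r\le r_1$. Here $r_1\le r_0$ is a dyadic number depending only on $k$, $\eps$ and $C_E$.

\emph{Step 2: decomposing the neurons.} Let $\|f\|_{\mathcal B}\le1$ and $K_\ell(p)=\sigma(y-\theta x-c)$. Since $\sigma(-z)=\sigma(z)-z$, we can write $f$ as the sum of three terms: an affine function, a function $\int g(\ell)K_\ell\,d\nu$ with $\nu$ a probability measure on lines and $|g|\le2$, and a similar function with $x$ and $y$ exchanged. It is enough to treat the second term.

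Let $\sigma_r$ be the convolution of $\sigma$ with $r^{-1}\chi(\cdot/r)$, where $\chi$ is a smooth even probability density supported in $[-1,1]$. Then $\psi=\sigma_{1/2}-\sigma_1$ is smooth and supported in $[-1,1]$, and
\begin{equation}\label{lp}
\sigma(z)=\sigma_{r_1}(z)+\sum_{N^{-\tau/2}\le r\le r_1}r\psi(z/r)+O(N^{-\tau/2}),
\end{equation}
where the sum is over dyadic $r$.

\emph{Step 3: one scale.} Fix such an $r$, and let $X$ be the set of all $r$-incident pairs. As long as $r^2(\mu\times\nu)(X)>N^{-\tau}$, Theorem \ref{incidence} provides a plank that contains a proportion at least $r^\eps/N$ of $X$. Remove this plank from $X$ and repeat. After $O(r^{-\eps}N\log N)$ steps, the remaining set $X_r$ satisfies $r^2(\mu\times\nu)(X_r)\le N^{-\tau}$.

For each removed plank, take the polynomials of degree at most $N^\eps$, multiplied by the indicator of $\{x\in I,\ |y^*|\le3\}$. Let $V_r\subset L^2(\mu)$ be the span of all these functions. Suppose that $\ell$ belongs to a removed plank, meaning that $\theta\in J$ and $c+\theta\bar x\in K$. By \eqref{rescale},
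\[
\mathbf 1_I(x)\,\psi\big((y-\theta x-c)/r\big)=\mathbf 1_I(x)\,\psi(y^*-\theta^*x^*-c^*),\qquad \theta^*,c^*\in[0,1).
\]
This vanishes for $|y^*|>3$, and the last factor has uniformly bounded derivatives of each order in $(x^*,y^*)$. By Jackson's theorem, the function is uniformly within $O(N^{-\tau})$ of an element of $V_r$ supported over $I$.

For a fixed line $\ell$, consider the intervals $I$ of the removed planks to which it belongs. They are dyadic, so the maximal ones are disjoint, and we add the approximations over those. Any point that is $r$-incident to $\ell$ and lies over none of these intervals satisfies $(p,\ell)\in X_r$. Therefore
\[
\int\dist\big(r\psi((y-\theta x-c)/r),V_r\big)^2\,d\nu\lesssim N^{-\tau}.
\]

\emph{Step 4: conclusion.} The functions $\sigma_{r_1}(y-\theta x-c)$ are also within $O(N^{-\tau})$ of polynomials of degree at most $N^\eps$. Let $V$ be the span of these polynomials and all the $V_r$. By \eqref{lp},
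\[
\dim V\lesssim N^{1+O(\eps)},\qquad \int\dist(K_\ell,V)^2\,d\nu\lesssim N^{-\tau}\log^2N,
\]
where the constant in $O(\eps)$ depends only on $k$. Lemma \ref{sparse} with $\lambda=N^{-\tau-1}$ gives a network with $O(N^{1+O(\eps)})$ neurons and error $O(N^{-(\tau+1)/2})$ in $L^2(\mu)$. Now use \eqref{cs} and rename $N$ and $\eps$.
\end{proof}

For Theorem \ref{noenergy}, let $\mu$ be the uniform probability measure on $P_n$. Then \eqref{cover} holds, and Steps 2--4 apply with $\tau=\frac2k+\frac12$. This gives $\rate(\mathcal P)\ge\frac34+\frac1k$.

\subsection{Sharpness in Theorems \ref{main} and \ref{noenergy}}

We show that functions of controlled Barron norm can fit random labels on the examples, while small networks cannot. The second fact is a standard counting argument. Below, $\xi$ denotes a vector of independent random signs.

\begin{lemma}\label{shatter}
Let $W_1,\dots,W_D$ be disjoint sets, each containing at least $mn>0$ points of $P_n$. Suppose that there are functions $f_\xi$ with $\|f_\xi\|_{\mathcal B}\le\Lambda$ and $\EX|f_\xi(p)-\xi_i|\le\frac1{16}$ for all $p\in W_i$. If $D\ge100N\log(D+1)$, then $\Err_N(P_n)\ge mD/(16\Lambda)$.
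\end{lemma}

\begin{proof}
Fix $p_i\in W_i$. By the Sauer--Shelah lemma, the subset of these points on which a neuron is active can be chosen in at most $(D+1)^3$ ways. Once all $N$ subsets are chosen, the vector $(g(p_i))_i$ lies in a subspace of dimension at most $3N$. The same lemma then leaves at most $(D+1)^{3N}$ choices for $\{i:g(p_i)>0\}$. So $\Sigma_N$ produces at most $(D+1)^{6N}$ sign patterns.

A fixed pattern differs from $\xi$ in fewer than $D/4$ places with probability at most $e^{-D/8}$. By the union bound, $\EX\inf_g\sum_i|\xi_i-g(p_i)|\ge D/8$, and therefore $\EX\inf_g\sum_i|f_\xi(p_i)-g(p_i)|\ge D/16$. Average over all choices of $p_i\in P_n\cap W_i$. Since an infimum of averages is at least the average of the infima, some $f_\xi$ has mean absolute error at least $mD/16$ against every $g\in\Sigma_N$.
\end{proof}

For $p=(x,y)$ write $\pi_\theta(p)=y+\theta x$. The next lemma combines a fourth moment argument, in the spirit of \cite{CL}, with the restricted invertibility theorem in the form of Spielman and Srivastava \cite[Theorem 2]{SS}. That theorem implies that a nonzero real matrix $M$ with $D$ columns has at least $\lfloor\frac14\|M\|_{\rm HS}^2/\|M\|_{\rm op}^2\rfloor$ columns whose Gram matrix has least eigenvalue at least $\|M\|_{\rm HS}^2/(4D)$.

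\begin{lemma}\label{interp}
Let $Y\subset\R^2$ and $\Theta\subset[0,1]$ be finite and nonempty. Suppose that each set $\pi_\theta(Y)$, $\theta\in\Theta$, is covered by $K$ intervals of length $r$, and that
\begin{equation}\label{gram}
\sum_{p'\in Y}\big|\{\theta\in\Theta:|\pi_\theta(p-p')|\le2r\}\big|^2\le L|\Theta|^2\qquad\text{for all }p\in Y.
\end{equation}
Then there are $Y'\subset Y$ with $|Y'|\gtrsim|Y|/L$ and networks $f_\xi$, $\xi\in\{\pm1\}^{Y'}$, with $\sum|a_i||\omega_i|\lesssim r^{-1}(K|Y|)^{1/2}$, such that
\[
\EX|f_\xi(z)-\xi_p|\le\frac8r\max_{\theta\in\Theta}|\pi_\theta(z-p)|\qquad\text{for }p\in Y',\ z\in\R^2.
\]
\end{lemma}

\begin{proof}
Let $h(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ be the hat function, and define the vectors
\[
v_z=|\Theta|^{-1/2}\big(h(\pi_\theta(z)/r-i)\big)_{\theta\in\Theta,\,i\in\Z}.
\]
Then $\frac12\le|v_z|^2\le1$ and $|v_z-v_p|\le2r^{-1}\max_\theta|\pi_\theta(z-p)|$. The Gram matrix of $(v_p)_{p\in Y}$ has trace at least $|Y|/2$. By \eqref{gram}, its squared Hilbert--Schmidt norm is at most $L|Y|$. So its eigenvalues above $4L$ sum to at most $|Y|/4$.

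Project away the corresponding singular directions. The matrix $M$ of projected vectors satisfies $\|M\|_{\rm HS}^2\ge|Y|/4$ and $\|M\|_{\rm op}^2\le4L$. Projection only decreases Gram matrices. Hence restricted invertibility gives $Y'$ with $|Y'|\ge\max\{1,\lfloor|Y|/(64L)\rfloor\}$ such that the Gram matrix of $(v_p)_{p\in Y'}$ has least eigenvalue at least $\frac1{16}$.

Let $c_\xi$ be the solution of least norm of the equations $\langle c_\xi,v_p\rangle=\xi_p$, $p\in Y'$, and put $f_\xi(z)=\langle c_\xi,v_z\rangle$. The map $\xi\mapsto c_\xi$ is linear with norm at most $4$, so $\EX\langle c_\xi,v_z-v_p\rangle^2\le16|v_z-v_p|^2$. This gives the last assertion. Finally, $c_\xi$ lies in the span of the $v_p$ and so has at most $3K|\Theta|$ nonzero entries. Thus $\|c_\xi\|_{\ell^1}\lesssim(K|\Theta||Y|)^{1/2}$, which bounds the weights.
\end{proof}

\begin{proof}[Proof of sharpness]
Let $\mu_q$ be one of the examples of Subsection \ref{examples}. Its \emph{cells} are the dyadic rectangles of width $\rho$ and height $r$ that have positive measure. All cells have the same measure; let $D$ be their number. Divide each cell into $256\times256$ congruent rectangles, keep the heaviest, and choose in it a point $p\in\supp\mu_q$. Call the kept rectangle $W_p$, and let $Y$ be the set of chosen points.

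\emph{The slopes.} Except in Example 2, take $\Theta=\{0,r,\dots,(\rho^{-1}-1)r\}$. Suppose that $p'$ lies $i$ columns of cells away from $p$. The number of $\theta\in\Theta$ with $|\pi_\theta(p-p')|\le2r$ is $O(|\Theta|/(i+1))$, and it is zero for all but $O(i+1)$ cells of that column. So \eqref{gram} holds with $L=O(T)$.

In Example 2, let $\Theta$ consist of the numbers $\sum_{i=0}^{q-1}\theta_i2^{-a-iq}$ with integers $0\le\theta_i<2^a$. Then $|\Theta|=r^{-k/3+o(1)}$. The left side of \eqref{gram} counts triples $(\theta,\theta',p')$, and each of them satisfies $|\theta-\theta'||x-x'|\le4r$. Given $\theta$ and the column of $p'$, there are $O(1)$ choices of $p'$. If $|\theta-\theta'|+r$ is comparable to $t$, there are at most $r^{-o(1)}(t/r)^{k/3}$ choices of $\theta'$ for each $\theta$, and at most $r^{-o(1)}t^{-k/3}$ choices of the column. Summing over dyadic $t$ gives \eqref{gram} with $L=r^{-o(1)}$.

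In all cases $\rho\theta\le r$ for $\theta\in\Theta$, so $|\pi_\theta(z-p)|\le r/128$ for $z\in W_p$.

\emph{The projections.} In Example 1 we use the trivial bound $K\lesssim r^{-1}$. In Example 2, multiplying out the blocks gives
\[
y+\theta x=\sum_{i=0}^{q-1}c_i2^{-2a-iq}+O(qr),\qquad c_i\in\Z,\quad 0\le c_i<(q+1)2^{2a},
\]
so $K\lesssim q(q+1)^q2^{2aq}$. In Examples 3 and 5, both $y$ and $\theta x$ lie in $[0,2^qr]$, so $K\lesssim2^q$. In Example 4, $y$ lies in one of $O(2^{(k-1)q})$ intervals of length $2^{-q}$ and $0\le\theta x\le2^{-q}$, so $K\lesssim2^{kq}$.

Examples 3 and 4 have $2^{(k+1)q+O(1)}$ cells, and the others have $2^{F(T)}$. Thus $D=r^{-R+o(1)}$ and $K\le r^{-\varphi-o(1)}$, with the following values.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccc}
\text{Example}&1&2&3&4&5\\\hline
R&k&k&k&\frac{k+1}2&k\\
\varphi&1&\frac{2k}3&\frac k{k+1}&\frac k2&\frac k2\\
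(2+\varphi)/R&\frac3k&\frac2k+\frac23&\frac2k+\frac1{k+1}&\frac{k+4}{k+1}&\frac2k+\frac12
\end{array}
\]

\emph{A single family.} Pass to a subsequence $\mu_j$ whose scales satisfy $r_j\le2^{-j^2}$. There are $L_j\ge1$ with $L_j=r_j^{-o(1)}$ such that $\supp\mu_j$ is covered by $L_jt^{-k}$ discs of radius $t$ for all $t\le1$. In Examples 1--4 we can also require $\mu_j(B(z,t))\le L_jt^k$ for all $z$ and $t$.

Let $\tilde\mu_j$ be the image of $\mu_j$ under dilation by $\lambda_j=(2^jL_j)^{-1/k}$. Let $\mu$ be the probability measure proportional to $\sum_j(2^jL_j)^{-2}\tilde\mu_j$, and let $E=\supp\mu$. The pieces with $\lambda_j\le t$ lie in $[0,t]^2$, so
\[
N_E(t)\lesssim1+\sum_jL_j(\lambda_j/t)^k\lesssim t^{-k}\qquad(t\le1).
\]
In Examples 1--4 we also have $\mu(B(z,t))\lesssim t^k$, so $\mu$ has finite $s$-energy for all $s<k$.

Let $P_n$ consist of the first $n$ terms of an independent sample from $\mu$. The terms are almost surely distinct, since $\mu$ has no atoms. In Examples 1--4, the strong law for $U$-statistics \cite{Hoef} shows that $I_s(P_n)$ converges almost surely for every rational $s\in(0,k)$. Hence $\dim_{\mathcal H}(\mathcal P)=\overline{\dim}_{\mathcal M}(E)=k$.

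By the ordinary strong law, almost surely the following holds for each $j$ and all large $n$: each rectangle $\lambda_jW_p$ of the $j$-th piece contains at least $r_j^{o(1)}n$ points of $P_n$. Here $o(1)$ refers to $j\to\infty$. Apply Lemma \ref{shatter} to the rectangles with $p\in Y'$ and to the functions $f_\xi(\cdot/\lambda_j)$ from Lemma \ref{interp}. We obtain $N_j=r_j^{-R+o(1)}$ with
\[
\limsup_{n\to\infty}\Err_{N_j}(P_n)\ge r_j^{1+(\varphi+R)/2+o(1)}.
\]
Therefore $2\rate(\mathcal P)-1\le(2+\varphi)/R$. Comparing the table with \eqref{tau}, and using the error bounds already proved, completes the proofs of Theorems \ref{main} and \ref{noenergy}.
\end{proof}

\section{Proof of Theorem \ref{incidence}}\label{incproof}

\subsection{Passing to a limit}

We describe a set of incidences by its limiting branching functions. This follows \cite{OS} and, for rectangles in the space of point--line pairs, Cohen, Pohoata and Zakharov \cite{CPZ}.

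Suppose that the theorem fails for some $k$ and $\eps$. Then there is a sequence of counterexamples with $r=2^{-T}\to0$ and $\eta\to0$. By \eqref{cover}, $X$ is covered up to a null set by $O(r^{-k-\eta})$ planks with $|I|=r$ and $|J|=1$. Since $\tau\le3/k$, this proves the conclusion when $m\le r^2$. So we may assume that $m=r^{\varphi+o(1)}$ for some $\varphi\in[0,2]$.

For a number or vector $z$, let $z_u$ be the dyadic interval or square of side $2^{-\lfloor uT\rfloor}$ containing it. For $u+v\le1$, let $Z_{u,v}$ be the plank containing $(p,\ell)$ with $I=x_u$ and $J=\theta_v$. We say that one variable \emph{determines} another if it leaves only $O(1)$ possibilities for it. On $X$ we have
\begin{equation}\label{offset}
c+\theta\bar x=y-\bar\theta(x-\bar x)+O(r^{u+v}).
\end{equation}
It follows that:
\begin{itemize}
\item $Z_{u,v}$ is determined by $(\ell_1,x_u)$, and by $(p_w,\theta_v)$ if $w\ge u+v$;
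\item $Z_{u,v}$ is determined by $Z_{u',v'}$ if $u'\ge u$ and $v'\ge v$;
\item $p_u$ is determined by $(\ell_1,x_u)$, and $p_{u+v}$ is determined by $(Z_{u,v},x_{u+v})$.
\end{itemize}

We first make $X$ uniform. Let $u,v,w$ run through the multiples of $1/\lfloor T^{1/3}\rfloor$ in $[0,1]$, and consider the partitions of $X$ given by
\begin{equation}\label{partitions}
Z_{u,v},\qquad(p_w,\theta_v),\qquad(\ell_1,x_u).
\end{equation}
There are $n_0=O(T^{2/3})$ partitions, each with $O(r^{-3})$ cells. Normalize the measure of $X$ to be $1$ and discard the cells of measure less than $r^4$. Classify the remaining pairs by the dyadic sizes of the original measures of their $n_0$ cells. Some class has measure $\kappa\ge\frac12(5T)^{-n_0}=r^{o(1)}$. In the $i$-th partition, the cells meeting this class have original measure in some range $[m_i,2m_i]$, so there are at most $1/m_i$ of them. Now repeatedly delete from the class any cell whose remaining measure is below $\kappa m_i/(2n_0)$. The total loss is at most $\kappa/2$.

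Replace $X$ by what is left. It still has $\mu\times\nu$ measure $r^{\varphi+o(1)}$, and in each partition \eqref{partitions} the nonempty cells have equal measures up to a factor $r^{o(1)}$.

Let $(p,\ell)$ be distributed according to the normalized restriction of $\mu\times\nu$ to $X$. Let $H$ denote Shannon entropy in bits, divided by $T$. Changing a parameter by $t$ changes each entropy below by $O(t)+o(1)$. So along a subsequence the following limits exist uniformly and are Lipschitz:
\[
S(u)=\lim H(p_u),\qquad \Pi(u,v)=\lim H(Z_{u,v}),
\]
\[
A(u)=\lim H(x_u\mid\ell_1),\qquad B_w(v)=\lim H(\theta_v\mid p_w).
\]
Thus $A$ describes the points along a line, and $B_w$ describes the directions through a square. Put
\[
\Phi(w)=S(w)-A(w),\qquad \Gamma_w(u,v)=\Pi(u,v)-A(u)-B_w(v)\quad(u+v\le w\le1),
\]
\[
R=\min_{0\le u\le1}\Pi(u,1-u).
\]
Note that $\Phi(w)$ is the limiting mutual information of $p_w$ and $\ell_1$. By the definition of $R$, some plank of thickness $r$ contains a proportion at least $r^{R+o(1)}$ of $X$. We therefore obtain a contradiction once we prove
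\begin{equation}\label{goal}
\tau R\le2+\varphi.
\end{equation}

\begin{lemma}\label{facts}
The limiting functions have the following properties.
\begin{enumerate}
\item[(i)] $A(0)=B_w(0)=\Pi(0,0)=0$. For $u\le u'$ we have $0\le A(u')-A(u)\le\min\{u'-u,\,S(u')-S(u)\}$. The function $B_w(v)$ is nondecreasing in $v$ and nonincreasing in $w$.
\item[(ii)] $S(u)\le ku$, $R\le k$ and $\Phi(1)\le\varphi$. If \eqref{frostman} holds, there is $e\ge0$ such that $\Phi(1)+e\le\varphi$ and $S(u)\ge ku-e$ for all $u$.
\item[(iii)] $\Gamma_w$ is nondecreasing in $u$ and in $v$, and $S(u+v)-A(u)-v\le\Gamma_w(u,v)\le\Phi(w)$.
\item[(iv)] If $1-v\le w$, then $R\le\Phi(w)+1-w+A(1-v)+B_w(v)$. If $1-v\ge w$, then $R\le S(1-v)+v+B_w(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the chain rule and the fact that conditioning reduces entropy, since $A(u')-A(u)=\lim H(p_{u'}\mid p_u,\ell_1)$.

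For (ii), \eqref{cover} gives $S(u)\le ku$, and $R\le\Pi(1,0)=S(1)$. The relative entropy of the law of $(p,\ell)$ with respect to $\mu\times\nu$ is $(\varphi+o(1))T$. It is the sum of three nonnegative terms: the mutual information of $p$ and $\ell$, and the relative entropies of the two marginals with respect to $\mu$ and $\nu$. Passing to a subsequence, write the relative entropy of the law of $p$ as $(e+o(1))T$. Then $\Phi(1)+e\le\varphi$. Relative entropy does not increase when $p$ is replaced by $p_u$, so \eqref{frostman} gives $e\ge ku-S(u)$.

For the monotonicity in (iii), note that an increment of $\Pi$ is the limiting entropy of the finer plank given the coarser one. Conditioning also on $\ell_1$, or on $p_w$, reduces it to the corresponding increment of $A$, or of $B_w$. The lower bound follows from
\[
S(u+v)+B_w(v)\le\lim H(p_{u+v},\theta_v)\le\Pi(u,v)+v.
\]
For the upper bound we use the inequality
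\begin{equation}\label{shannon}
H(Z)\le H(Z\mid\ell_1)+H(Z\mid p_w)+\big(H(p_w)-H(p_w\mid\ell_1)\big).
\end{equation}
It holds for every variable $Z$, because $Z$ carries no more information about $\ell_1$ than $(Z,p_w)$ does. For $Z=Z_{u,v}$, the three terms on the right tend to $A(u)$, $B_w(v)$ and $\Phi(w)$.

For (iv), let $1-v\le w$. By \eqref{offset}, $H(Z_{1-v,v}\mid p_w)\le B_w(v)+1-w+o(1)$, and \eqref{shannon} gives the first claim. For the second, apply the first with $1-v$ in place of $w$ and use $B_{1-v}\le B_w$.
\end{proof}

\subsection{Consequences of the Furstenberg set estimate}

A nonempty collection of dyadic $\delta$-squares is a \emph{$(\delta,a,C)$-set} if, for $\delta\le t\le1$, every disc of radius $t$ meets at most a proportion $Ct^a$ of them. A \emph{dyadic $\delta$-tube} is the union of the lines $y=\theta x+c$ with $(\theta,c)$ in a dyadic $\delta$-square of $[-1,1)\times\R$. A collection of tubes is a $(\delta,b,C)$-set if the corresponding collection of squares is one.

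\begin{theorem}[Ren and Wang {\cite[Theorem 4.1]{RW}}]\label{rw}
Let $a\in(0,2]$, $b\in(0,1]$ and $\eps'>0$. There is $\eta'>0$ such that the following holds for small dyadic $\delta$. Let $\mathcal Q$ be a $(\delta,a,\delta^{-\eta'})$-set of squares in $[0,1)^2$. For each $Q\in\mathcal Q$, let $\mathcal T(Q)$ be a $(\delta,b,\delta^{-\eta'})$-set of $M$ tubes meeting $Q$. Then
\[
\Big|\bigcup_{Q\in\mathcal Q}\mathcal T(Q)\Big|\ge M\,\delta^{-\min\{a,\,(a+b)/2,\,1\}+\eps'}.
\]
\end{theorem}

Applying this theorem and its dual inside a plank gives an analogue of Mann's $\alpha+\beta$ theorem \cite{Mann}. Its hypotheses involve only $A$ and $B_w$.

\begin{lemma}\label{sum}
Let $u+v+h\le w$ and $\alpha,\alpha'>0$. Suppose that
\[
A(u+t)-A(u)\ge\alpha t,\qquad B_w(v+t)-B_w(v)\ge\alpha't\qquad(0\le t\le h).
\]
Then for $0\le t\le h$, both $\Gamma_w(u+t,v)$ and $\Gamma_w(u,v+t)$ are at least $\Gamma_w(u,v)+\min\{1,\alpha+\alpha'\}\,t$.
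\end{lemma}

\begin{proof}
We may assume $h>0$. Let $\gamma\ge0$ be the largest number such that
\begin{equation}\label{gamma}
\min\{\Gamma_w(u+t,v),\ \Gamma_w(u,v+t)\}\ge\Gamma_w(u,v)+\gamma t\qquad(0\le t\le h).
\end{equation}
Then $\Pi(u+t,v)-\Pi(u,v)\ge(\alpha+\gamma)t$ for all $t\le h$. In particular $\alpha+\gamma\le2$, and clearly $\alpha'\le1$.

Fix $t\in(0,h]$ and return to the sequence of configurations. Round $u,v,t$ down and $w$ up to the grid used in \eqref{partitions}; this changes all counts by factors $r^{o(1)}$. Let $\delta=2^{-\lfloor tT\rfloor}$. Choose a plank $Z_{u,v}$ that meets $X$, and use its coordinates \eqref{coords}. By \eqref{rescale}, the pairs of $X$ are $O(\delta)$-incident in these coordinates.

Let $\mathcal Q$ be the set of $\delta$-squares containing the point $(x^*,y^*)$ of some pair of $X$ in this plank. For $t'\le t$, the square of side $2^{-\lfloor t'T\rfloor}$ containing $(x^*,y^*)$ and the plank $Z_{u+t',v}$ determine each other, by \eqref{offset}. By uniformity, such a square therefore contains at most a proportion $r^{\Pi(u+t',v)-\Pi(u,v)-o(1)}$ of $\mathcal Q$. So $\mathcal Q$ is a $(\delta,\alpha+\gamma,\delta^{-o(1)})$-set. It lies in a bounded region. After passing to a fixed proportion of it and translating vertically, we may assume that it lies in the unit square.

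For each $Q\in\mathcal Q$, choose a pair that gave rise to it, and consider all pairs of $X$ with the same value of $(p_w,\theta_v)$. By uniformity, their slopes $\theta^*$ occupy $r^{B_w(v)-B_w(v+t)+o(1)}$ intervals of length $\delta$. An interval of length $r^{t'}$ contains at most a proportion $r^{\alpha't'-o(1)}$ of these. Since $w\ge u+v+t$, the lines of these pairs pass within $O(\delta)$ of $Q$. Take the tube of one such line for each slope interval, and shift it vertically by $O(\delta)$ so that it meets $Q$. After trimming to a common size, we obtain $(\delta,\alpha',\delta^{-o(1)})$-sets $\mathcal T(Q)$ of cardinality $M=r^{B_w(v)-B_w(v+t)+o(1)}$.

All the pairs used lie in $O(1)$ planks with the same $I$ and $J$ as the chosen one. Their unshifted tubes correspond to the planks $Z_{u,v+t}$ inside these. By uniformity, the total number of tubes is at most $r^{\Pi(u,v)-\Pi(u,v+t)-o(1)}$. Theorem \ref{rw} now gives
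\[
\Gamma_w(u,v+t)-\Gamma_w(u,v)\ge\min\Big\{\alpha+\gamma,\ \frac{\alpha+\alpha'+\gamma}2,\ 1\Big\}\,t.
\]

The relation $y^*=\theta^*x^*+c^*$ also says that the point $(\theta^*,-c^*)$ lies on the line with slope $x^*$ and intercept $-y^*$. Repeat the argument in this dual plane. The squares now correspond to the planks $Z_{u,v+t}$ and form a $(\delta,\alpha'+\gamma,\delta^{-o(1)})$-set. The tubes through a square come from the pairs with a given value of $(\ell_1,x_u)$, and they correspond to planks $Z_{u+t,v}$. We obtain
\[
\Gamma_w(u+t,v)-\Gamma_w(u,v)\ge\min\Big\{\alpha'+\gamma,\ \frac{\alpha+\alpha'+\gamma}2,\ 1\Big\}\,t.
\]
Both bounds hold for all $t\le h$. As $\gamma$ is maximal and $\alpha,\alpha'>0$, we conclude that $\gamma\ge1$ or $\gamma\ge(\alpha+\alpha'+\gamma)/2$. Hence $\gamma\ge\min\{1,\alpha+\alpha'\}$.
\end{proof}

The next lemma is the central step. It says that the bound $2R\le3\Phi(1)$ suggested by the Szemer\'edi--Trotter theorem can fail only on account of a single window of scales. It uses neither \eqref{cover} nor \eqref{frostman}.

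\begin{lemma}\label{window}
Let $j_0\in[0,1]$ satisfy $B_1(j_0)=0$. There is an interval $[u,u+h]\subset[0,1]$ with $h\le\Phi(1)$ such that
\[
2R\le3\Phi(1)-\Gamma_1(0,j_0)+2\big(A(u+h)-A(u)\big)-h.
\]
\end{lemma}

\begin{proof}
Fix $\zeta>0$. Let $(u,v)$ maximize
\[
\Gamma_1(u,v)-2A(u)-2B_1(v)+\zeta(u+v)
\]
on the triangle $u,v\ge0$, $u+v\le1$, and put $h=1-u-v$. Comparison with $(0,j_0)$ gives
\begin{equation}\label{compare}
\Gamma_1(u,v)\ge\Gamma_1(0,j_0)+2A(u)+2B_1(v)-\zeta.
\end{equation}
Suppose that $h>0$, and let $\gamma\ge0$ be the largest number for which \eqref{gamma} holds with $w=1$. Comparison with $(u+t,v)$ and $(u,v+t)$ shows that
\[
A(u+t)-A(u)\ge\tfrac12(\gamma+\zeta)t,\qquad B_1(v+t)-B_1(v)\ge\tfrac12(\gamma+\zeta)t\qquad(0\le t\le h).
\]
Lemma \ref{sum} gives $\gamma\ge\min\{1,\gamma+\zeta\}$, and so $\gamma\ge1$. Thus, whether or not $h>0$,
\[
\Gamma_1(u,v)+h\le\Gamma_1(u+h,v)\le\Phi(1).
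\]
In particular $h\le\Phi(1)$. Together with \eqref{compare}, this gives
\[
2A(u)+2B_1(v)\le\Phi(1)-h-\Gamma_1(0,j_0)+\zeta.
\]
By Lemma \ref{facts}(iv), $R\le\Phi(1)+A(u+h)+B_1(v)$. These two inequalities prove the lemma up to an error $\zeta$. Let $\zeta\to0$ along a sequence for which $(u,h)$ converges.
\end{proof}

\subsection{The case $k\le1$, and the case without \eqref{frostman}}

Apply Lemma \ref{window} with $j_0=0$. Since $A(u+h)-A(u)\le h\le\Phi(1)$, we get $R\le2\varphi$. As $R\le k$, this gives $(\frac2k+\frac12)R\le2+\varphi$. This proves \eqref{goal} when \eqref{frostman} is omitted. It also covers $k=2$, where the two values of $\tau$ agree.

From now on assume \eqref{frostman}. By Lemma \ref{facts}(i) and (ii), $A(u+h)-A(u)\le kh+e$. Hence
\[
R\le\tfrac32\Phi(1)+\big(k-\tfrac12\big)h+e\le\max\big\{\tfrac32,\,k+1\big\}\,\varphi.
\]
Together with $R\le k$ and \eqref{tau}, this proves \eqref{goal} for $k\le1$.

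\subsection{The case $1<k<2$}

Put $\Delta=k-R\ge0$. We need a better estimate inside the window. It comes from the fact that, when $\Delta$ is small, many directions must pass through a typical square.

\begin{lemma}\label{fan}
Let $0\le u\le w\le1$, $L=w-u$, $0<\alpha<1$ and $\gamma=\min\{1,\alpha+k-1\}$. Suppose that for $0\le t\le L$ we have $A(u+t)-A(u)\ge\alpha t$ and
\begin{equation}\label{directions}
B_w(t)\ge(k-1)t-\Delta.
\end{equation}
Then there is $j\in[0,L]$ with $B_w(j)=0$ such that
\[
\Phi(w)\ge S(u+j)-A(u)-(1+\alpha)j+\gamma L-\Delta.
\]
\end{lemma}

\begin{proof}
Write $B=B_w$ and $\Gamma(v)=\Gamma_w(u,v)$. Put $b=\gamma-\alpha$, so that $0<b\le k-1<1$. Fix an integer $M$. For $1\le i\le M$, let $b_i=ib/M$, and let $v_i$ minimize $B(v)-b_iv$ on $[0,L]$. Then $v_1\le\dots\le v_M$ and $B(v_1)\le1/M$.

For $v\in[v_i,L]$ we have $B(v)-B(v_i)\ge b_i(v-v_i)$, so Lemma \ref{sum} gives
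\[
\Gamma(v)-\Gamma(v_i)\ge(\alpha+b_i)(v-v_i).
\]
The choice of $v_{i+1}$ gives $B(v_{i+1})-B(v_i)\le(b_i+1/M)(v_{i+1}-v_i)$. Adding the increments of $\Gamma$ over $[v_1,v_2],\dots,[v_M,L]$, and then using $B(v_M)\ge bv_M-\Delta$, we find
\begin{align*}
\Gamma(L)-\Gamma(v_1)&\ge\alpha(v_M-v_1)+B(v_M)+\gamma(L-v_M)-2/M\\
&\ge-\alpha v_1+\gamma L-\Delta-2/M.
\end{align*}
Let $j$ be a limit point of $v_1$ as $M\to\infty$. Then $B(j)=0$. The lemma follows from the bounds $\Gamma(L)\le\Phi(w)$ and $\Gamma(j)\ge S(u+j)-A(u)-j$ of Lemma \ref{facts}(iii).
\end{proof}

If $1-t\ge w$, then \eqref{directions} follows from the second part of Lemma \ref{facts}(iv) and $S(1-t)\le k(1-t)$. So it has to be checked only when $1-t<w$.

\medskip
\emph{Suppose first that $1<k\le\frac32$.} Let $j_0$ be the largest zero of $B_1$ in $[0,1]$, and take $[u,u+h]$ from Lemma \ref{window}. Let $w$ maximize $A(t)-t/2$ on $[u,u+h]$, let $u_1$ minimize the same function on $[u,w]$, and put $L=w-u_1$. Then
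\begin{equation}\label{shrink}
2\big(A(u+h)-A(u)\big)-h\le2\big(A(w)-A(u_1)\big)-L,
\end{equation}
and $A(u_1+t)-A(u_1)\ge t/2$ for $t\le L$. If $t\le L$ and $1-t<w$, then $1-t\in[u,w]$. The choice of $w$ and the inequality $k-1\le\frac12$ give
\[
A(w)-A(1-t)\ge(k-1)(w-1+t).
\]
Inserting this and $S(w)\le kw$ into Lemma \ref{facts}(iv) proves \eqref{directions}.

Apply Lemma \ref{fan} at $u_1$, with $\alpha=\frac12$ and $\gamma=k-\frac12$. Since $S(w)-S(u_1+j)\le k(L-j)+e$, we get
\begin{equation}\label{inwindow}
2\big(A(w)-A(u_1)\big)-L\le(3-2k)j+2\Delta+2e.
\end{equation}
Also $B_1(j)\le B_w(j)=0$, so $j\le j_0$. By Lemma \ref{facts}(ii) and (iii),
\[
\Gamma_1(0,j_0)\ge\Gamma_1(0,j)\ge(k-1)j-e.
\]
Combining this with Lemma \ref{window}, \eqref{shrink}, \eqref{inwindow} and $\Phi(1)+e\le\varphi$ yields
\begin{equation}\label{final}
2R\le3\varphi+(4-3k)j+2\Delta.
\end{equation}

Since $B_w(j)=0$, \eqref{directions} shows that $\Delta'=\Delta-(k-1)j\ge0$. The definition of $\Delta$ and \eqref{final} can be rewritten as
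\[
R=(1-2j)\,k+2j\cdot\frac{k+1}2-\Delta',\qquad
2+\varphi\ge(1-2j)\Big(2+\frac{2k}3\Big)+2j\Big(2+\frac k2\Big)-\frac43\Delta'.
\]
By \eqref{tau}, we have $\tau k\le2+\frac{2k}3$, $\tau\cdot\frac{k+1}2\le2+\frac k2$ and $\tau\ge\frac43$. So \eqref{goal} holds if $j\le\frac12$. The endpoints $j=0$ and $j=\frac12$ correspond to the arithmetic grids and the train tracks.

If $j>\frac12$, then $R\le\frac{k+1}2$ and $B_1(\frac12)=0$. Lemma \ref{facts}(iv) gives $R\le\Phi(1)+A(\frac12)\le\varphi+\frac12$. Hence
\[
\tau R\le R+\frac{3R}{k+1}\le\varphi+\frac12+\frac32,
\]
which is \eqref{goal}.

\medskip
\emph{Suppose finally that $\frac32<k<2$.} Let $w$ minimize $\Phi(t)-t$ on $[0,1]$, and let $u$ minimize $A(t)-(k-1)t$ on $[0,w]$. Then $A(u)\le(k-1)u$, and $A(u+t)-A(u)\ge(k-1)t$ for $t\le w-u$. The choice of $w$ gives $\Phi(w)+1-w\le\Phi(1-t)+t$, so Lemma \ref{facts}(iv) again yields \eqref{directions}. Lemma \ref{fan}, with $\alpha=k-1$ and $\gamma=1$, gives
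\[
\Phi(w)\ge k(u+j)-e-(k-1)u-kj+(w-u)-\Delta=w-e-\Delta.
\]
Therefore $\varphi\ge\Phi(1)+e\ge\Phi(w)+1-w+e\ge1-\Delta$, and
\[
2+\varphi\ge3-\Delta\ge\frac3k(k-\Delta)=\tau R.
\]
This proves \eqref{goal} in all cases and completes the proof of Theorem \ref{incidence}. \qed

\end{document}
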